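# The noise sensitivity of subspace recovery by Tyler's M-estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyler's M-estimator recovers a $d$-dimensional subspace of $\mathbb R^D$ exactly once the fraction of inliers exceeds $d/D$. We ask whether a surplus of inliers makes the recovery more stable, and show that it does the opposite. Suppose that the inliers are uniformly distributed unit vectors and that their fraction is $\alpha d/D$. Moving each of them by at most $\varepsilon$ can turn the recovered subspace by an angle of order $\alpha\sqrt d\,\varepsilon$, and by no more. To first order in $\varepsilon$ this holds for arbitrary outliers in general position, and for large samples we find the constant up to a factor $1+O(1/d)$. For Gaussian outliers the bound holds at every noise level. The previous bound was exponential in $D$. The factor $\alpha$ is unavoidable for any estimator with the same recovery threshold, and it can be removed by adding outliers to the data.

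*Keywords:* M-estimator, subspace recovery, stability, robust statistics.

## 1. Introduction

A method for robust subspace recovery has to withstand two kinds of errors: outliers far from the subspace, and small displacements of the inliers. Zhang [13] showed that Tyler's M-estimator overcomes the first kind when the fraction of inliers is above $d/D$. One would expect that the further the data are above this threshold, the better the estimator handles the second kind. This work determines its worst-case sensitivity to noise. The sensitivity stays bounded near the threshold and grows linearly with the fraction of inliers.

### 1.1 Notation and conventions

The data set consists of $N$ nonzero points in $\mathbb R^D$, and $L_*$ is a subspace of dimension $1\le d<D$. The $N_1$ points in $L_*$ are the inliers. We scale them to unit length and denote them by $u_1,\dots,u_{N_1}$. The other $N_0$ points are the outliers, written $x_j=a_j+b_j$ with $a_j\in L_*$ and $b_j\in L_*^\perp$. We put
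$$
m=D-d,\qquad s=\frac ND,\qquad \alpha=\frac{N_1/N}{d/D}=\frac{N_1}{sd}.
$$
The orthogonal projector onto $L$ is $\Pi_L$. For matrices, $\|\cdot\|$ is the operator norm and $\kappa(\cdot)$ is the condition number. The blocks of $\Sigma$ with respect to $L_*\oplus L_*^\perp$ are $\Sigma_{11},\Sigma_{12},\Sigma_{21},\Sigma_{22}$. The letters $c,C$ denote positive absolute constants.

Points in a $k$-dimensional space are in *general position* if any $k$ or fewer of them are linearly independent. A data set is *regular* for $L$ if it spans $\mathbb R^D$, its points in $L$ are in general position in $L$, and the projections of its other points are in general position in $L^\perp$. If the data are regular for $L_*$ and $\alpha>1$, then $s>N_0/m\ge1$.

### 1.2 Tyler's M-estimator and its sensitivity

Tyler's M-estimator [12] is computed from a positive definite $\Sigma^{(0)}$ by
$$
\Sigma^{(k+1)}=\frac1{Z_k}\sum_{i=1}^N\frac{x_ix_i^T}{x_i^T(\Sigma^{(k)})^{-1}x_i},\tag{1.1}
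$$
where $Z_k$ makes the trace equal to one. The estimated subspace $\hat L$ is spanned by $d$ leading eigenvectors of the limit. The noiseless theory is as follows.

**Theorem 1.1** (Zhang [13, Theorem 1.1 and Section 3.4]). *If the data are regular for $L$ and more than $N\dim(L)/D$ points lie in $L$, then (1.1) converges to a matrix with range $L$. Its restriction to $L$ is Tyler's M-estimator of the points in $L$.*

For $0<\varepsilon<1$, an *$\varepsilon$-perturbation* replaces each inlier $u_i$ by a point $x_i$ with $\|x_i-u_i\|\le\varepsilon$. Define
$$
\operatorname{err}(\varepsilon)=\sup\|\Pi_{\hat L}-\Pi_{L_*}\|,\qquad A=\limsup_{\varepsilon\to0}\frac{\operatorname{err}(\varepsilon)}{\varepsilon}.
$$
The supremum runs over all $\varepsilon$-perturbations for which (1.1) is defined and converges, to a limit of any rank. We call $A$ the *amplification factor*.

Let $g$ be a standard normal variable. For $\alpha>1$ define $\tau=\tau(\alpha)$ and $h(\alpha)$ by
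$$
\mathbb P(|g|\le\tau)=\frac1\alpha,\qquad h(\alpha)=\frac{\mathbb E[\,|g|\,;\,|g|\le\tau]}{\mathbb E[\,g^2\,;\,|g|\le\tau]}.
$$
The function $h$ is increasing, with $h(1+)=\sqrt{2/\pi}$ and $h(\alpha)\sim3\alpha/\sqrt{2\pi}$ as $\alpha\to\infty$. Our main result identifies $A$.

**Theorem 1.2.** *For each $\alpha_0>1$ there is $C_0$ such that the following holds. Fix $D>d\ge C_0$, and let $N\to\infty$ with $N_1/N\to\alpha d/D$, where $\alpha\ge\alpha_0$. Let $u_1,u_2,\dots$ be independent and uniform on the unit sphere of $L_*$. Almost surely, for every choice of outliers that makes the data regular,*
$$
\Big(1-\frac{C_0}d\Big)h(\alpha)\sqrt d\ \le\ \liminf_{N\to\infty}A\ \le\ \limsup_{N\to\infty}A\ \le\ \Big(1+\frac{C_0}d\Big)h(\alpha)\sqrt d .
$$

For large $d$, the value $h(1+)\sqrt d$ is asymptotically the amplification factor of PCA applied to the inliers alone. So Tyler's M-estimator is most stable when it barely succeeds. When a constant fraction of the points are inliers, it is less stable by a factor of order $D/d$.

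The next theorem covers finite samples and all noise levels.

**Theorem 1.3.** *Let $d\ge2$, $\alpha>1$ and $N\ge CD\log(2\alpha)$, and let the inliers be independent and uniform on the unit sphere of $L_*$.*

*(a) With probability at least $1-2e^{-cdN/D}$, for every choice of outliers that makes the data regular, $A\le C\alpha\sqrt d$. If $\alpha\ge2$, then also $A\ge\alpha\sqrt d/4$.*

*(b) Let the outliers be independent $\mathcal N(0,\Gamma)$ vectors, with $\Gamma\succ0$ and $N_0\ge D-d\ge3$. With probability at least $0.99$, for all $0<\varepsilon<1$,*
$$
\operatorname{err}(\varepsilon)\le C\kappa(\Gamma)\Big(1+\frac1{(\alpha-1)d}\Big)^{1/2}\alpha\sqrt d\,\varepsilon .
$$
*If $\alpha\ge2$, then also $\operatorname{err}(\varepsilon)\ge c\min(1,\alpha\sqrt d\,\varepsilon)$.*

Both theorems rest on a deterministic statement. Let $\mathcal W$ be the set of probability vectors $w$ on the inliers such that
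$$
w_iu_iu_i^T\preceq\frac DN H_w\quad\text{for all }i,\qquad H_w=\sum_iw_iu_iu_i^T .
$$
These are the weightings in which no inlier has leverage above $D/N$. Let $\eta_n$ be the smallest $\eta$ such that some slab $\{u:|\langle z,u\rangle|\le\eta\}$, with $z$ a unit vector in $L_*$, contains $n$ inliers.

**Theorem 1.4.** *Let the data be regular for $L_*$, with $\alpha>1$.*

*(a) We have*
$$
A\le K:=\max_{w\in\mathcal W}\ \max_{z\in L_*,\,\|z\|=1}\frac{\sum_iw_i|\langle z,u_i\rangle|}{\sum_iw_i\langle z,u_i\rangle^2}<\infty .
$$

*(b) Let $d\le n\le N_1$. Consider any estimator that returns $L$ whenever the data are regular for a $d$-dimensional subspace $L$ containing at least $n$ points. Its worst error over $\varepsilon$-perturbations is at least $\varepsilon/\sqrt{\eta_n^2+\varepsilon^2}$. In particular, $A\ge1/\eta_n$ for $n=\lfloor dN/D\rfloor+1$.*

The outliers enter these bounds only through their number. The mechanism is that noise can make the estimator rely on just $dN/D$ of the inliers. With more inliers to choose from, that many can be found in a thinner slab.

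In the setting of Theorem 1.2, part (b) gives the lower bound $(1-O(1/d))\sqrt d/\tau$ for every estimator with threshold $d/D$. Since $\tau h(\alpha)\to3/2$, Tyler's M-estimator is within a factor $3/2+o(1)$ of the best such estimator as $d,\alpha\to\infty$.

### 1.3 Previous works

The closest result is Zhang's stability theorem [13, Theorem 3.1], which also allows arbitrary small displacements of the inliers. Under non-concentration assumptions on the whole data set, it bounds the error by a multiple of $\varepsilon$. That multiple contains a factor $\beta_0^{D-1}$ with $\beta_0\ge2$, and it diverges as $\alpha\to1$. Zhang proposes a stronger guarantee as future work. Our hypotheses are different, and our first-order bound has no further dependence on $D$ once $\alpha$ is given. He also shows by an example that the limit matrix can jump under arbitrarily small noise. The proof of Theorem 1.4 shows that it can only jump to matrices $H_w$ with $w\in\mathcal W$.

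Hardt and Moitra [4] obtained the threshold $d/D$ by other algorithms. Lerman and Zhang extended noiseless recovery to the threshold itself [11], and proved an $O(\varepsilon)$ upper bound for a subspace-constrained variant of the estimator with a good initialization [10]. Holmes [6] analyzes a fixed direction of perturbation at $\alpha=1$. Franks and Moitra [3] and Lau and Ramachandran [9] bound the sampling error for elliptical data.

The idea behind Theorem 1.4(b), that fitting a subset exactly causes local instability, is known for least median of squares regression [2, 5]. The main contribution here is the matching upper bound. In its proof we normalize the projected outliers by their own Tyler estimator, as in [13]. Our condition on small sets of outliers resembles the pseudorandomness condition of [9], and the use of slabs follows the small-ball method [8].

### 1.4 Structure of this paper

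Section 2 contains two elementary lemmas and the results we quote. Section 3 proves Theorems 1.4, 1.3 and 1.2, in that order, and shows how to remove the factor $\alpha$. Section 4 lists remaining questions. Two probabilistic lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1 Admissible weights

We call a nonzero vector $w\in[0,\infty)^N$ *admissible* if
$$
w_ix_ix_i^T\preceq\frac1s\Sigma\quad\text{for all }i,\qquad\text{where }\Sigma=\sum_{i=1}^Nw_ix_ix_i^T.\tag{2.1}
$$
Our upper bounds use no other property of the estimator.

**Lemma 2.1.** *If (1.1) converges, its limit equals $\sum_iw_ix_ix_i^T$ for an admissible $w$.*

*Proof.* Let $w_i^{(k+1)}=1/(Z_k\,x_i^T(\Sigma^{(k)})^{-1}x_i)$. The trace normalization gives $w_i^{(k+1)}\le\|x_i\|^{-2}$. Since $xx^T\preceq(x^T\Sigma^{-1}x)\Sigma$,
$$
w_i^{(k+1)}x_ix_i^T\preceq\Sigma^{(k)}/Z_k.\tag{2.2}
$$
For $k\ge1$ we have $\sum_iw_i^{(k)}/w_i^{(k+1)}=Z_kD$. By the arithmetic–geometric mean inequality,
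$$
\prod_iw_i^{(k+1)}\ge(s/Z_k)^N\prod_iw_i^{(k)}.
$$
The weights are bounded, so $\limsup Z_k\ge s$. Choose a subsequence along which $\liminf Z_k\ge s$ and $w^{(k+1)}$ converges, and pass to the limit in (2.2). ∎

### 2.2 The leading eigenspace

**Lemma 2.2.** *Let $\Sigma\succeq0$ and $\Sigma_{11}\succeq\mu I$ with $\mu>0$. Let $\hat L$ be spanned by $d$ leading eigenvectors of $\Sigma$, and put $\theta=\|\Pi_{\hat L}-\Pi_{L_*}\|$ and $B=\Sigma_{21}\Sigma_{11}^{-1}$. Then*
$$
\theta^2\le\frac{\|\Sigma_{22}\|}\mu,\qquad\Big|\theta-\frac{\|B\|}{\sqrt{1+\|B\|^2}}\Big|\le\frac{\|\Sigma_{22}\|}\mu .
$$

*Proof.* The $d$-th eigenvalue of $\Sigma$ is at least $\mu$, so $\Sigma\succeq\mu\Pi_{\hat L}$. Compressing this inequality to $L_*^\perp$ gives the first bound, because $\theta=\|\Pi_{\hat L}\Pi_{L_*^\perp}\|$.

Let $L'=\{u+Bu:u\in L_*\}$, so that $\|\Pi_{L'}-\Pi_{L_*}\|=\|B\|/\sqrt{1+\|B\|^2}$. The matrix $\Sigma$ is the sum of a matrix with range $L'$ and
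$$
F=\operatorname{diag}(0,\ \Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}),\qquad\|F\|\le\|\Sigma_{22}\|.
$$
Write $\Sigma Q=Q\Lambda$, where the columns of $Q$ are the orthonormal leading eigenvectors. Then $(I-\Pi_{L'})Q=(I-\Pi_{L'})FQ\Lambda^{-1}$. Hence $\|\Pi_{\hat L}-\Pi_{L'}\|\le\|\Sigma_{22}\|/\mu$, and the triangle inequality gives the second bound. ∎

### 2.3 Known properties of the estimator

Tyler's M-estimator of a distribution on $\mathbb R^k\setminus\{0\}$ is a positive definite solution of $\Sigma=k\,\mathbb E[xx^T/(x^T\Sigma^{-1}x)]$. It is equivariant under invertible linear maps, up to scale. We use three facts.

* **(F1)** It exists for $n\ge k$ points in general position [7, 12]; the case $n=k$ is immediate. Equivalently, there is an invertible $M$ such that the vectors $y_j=Mx_j/\|Mx_j\|$ satisfy $\sum_jy_jy_j^T=(n/k)I$.
* **(F2)** If a distribution gives no mass to proper subspaces, then its trace-one solution exists, is unique, and is the almost sure limit of the estimators of independent samples [1, 12].
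* **(F3)** For $n\ge Ck$ independent uniform unit vectors, the estimator has condition number at most $2$ with probability at least $1-e^{-cn}$ [9, Theorem 1.1].

## 3. The proof of main results

We apply (2.1) separately on $L_*^\perp$ and on $L_*$. Throughout, $w$ is admissible for an $\varepsilon$-perturbation, $\Sigma$ is as in (2.1), and $W$ is the total weight of the perturbed inliers. We begin with $L_*^\perp$.

**Lemma 3.1.** *Let $M$ be invertible on $L_*^\perp$, and put $y_j=Mb_j/\|Mb_j\|$.*

*(a) If $\|\sum_jy_jy_j^T\|\le\rho s$ with $\rho<1$, then $W>0$ and*
$$
\|\Sigma_{22}\|\le G\varepsilon^2W\tag{3.1}
$$
*holds with $G=\kappa(M)^2/(1-\rho)$.*

*(b) Suppose that $\alpha>1$, that $\sum_jy_jy_j^T=(N_0/m)I$, and that $\|\sum_{j\in J}y_jy_j^T\|\le s/2$ whenever $|J|\le\delta N_0$. Then (3.1) holds with*
$$
G=2\kappa(M)^2\Big(1+\frac1{\delta(\alpha-1)d}\Big).
$$

*Proof.* Write
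$$
S=M\Sigma_{22}M^T=E+\sum_j\omega_jy_jy_j^T,\qquad\omega_j=w_j\|Mb_j\|^2 .
$$
Here $E\succeq0$ is the contribution of the inliers, and $\operatorname{tr}E\le\|M\|^2\varepsilon^2W$. By (2.1), $\omega_j\le y_j^TSy_j/s$. Summing over $j$ gives $\sum_j\omega_j\le\rho\operatorname{tr}S$, so
$$
\operatorname{tr}S\le\frac{\operatorname{tr}E}{1-\rho}.\tag{3.2}
$$
Since $\|\Sigma_{22}\|\le\|M^{-1}\|^2\|S\|$, this proves (3.1). If $W=0$, then $S=0$ and hence $w=0$, which is excluded.

In (b), inequality (3.2) holds with $\rho=N_0/(ms)$, and $m(1-\rho)=(\alpha-1)d$. The set $J=\{j:\omega_j>\operatorname{tr}S/(\delta N_0)\}$ has at most $\delta N_0$ elements. On $J$ we use $\omega_j\le\|S\|/s$. This gives
$$
\|S\|\le\operatorname{tr}E+\frac{\operatorname{tr}S}{\delta m}+\frac{\|S\|}2,
$$
and (3.2) finishes the proof. ∎

By (F1) and part (a), inequality (3.1) holds for all regular data with $\alpha>1$, with a constant $G$ that does not depend on the perturbation.

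### 3.1 Proof of Theorem 1.4

*Part (a).* We first show that $H_w$ is positive definite on $L_*$ for every $w\in\mathcal W$. Let $r$ be its rank and $T$ the support of $w$. Each leverage $w_iu_i^TH_w^+u_i$ is at most $1/s$, and the leverages sum to $r$. Thus $r\le|T|/s<|T|$. General position gives $r=\min(|T|,d)$, so $r=d$. The set $\mathcal W$ is compact and contains the Tyler weights of the inliers. Hence $K$ is attained and finite.

Take a sequence of perturbations with $\varepsilon\to0$ along which the error divided by $\varepsilon$ tends to $A$. Represent the limits of (1.1) by Lemma 2.1, and rescale so that $W=1$. After passing to a subsequence, the inlier weights converge to a probability vector $\bar w$, and $\Pi_{L_*^\perp}x_i/\varepsilon\to\xi_i$ with $\|\xi_i\|\le1$ for each inlier.

By (3.1), $\Sigma_{22}=O(\varepsilon^2)$. Since $w_j\|b_j\|^2\le\|\Sigma_{22}\|$, every outlier has weight $O(\varepsilon^2)$. Therefore $\Sigma\to H_{\bar w}$, and (2.1) gives $\bar w\in\mathcal W$. Moreover,
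$$
\varepsilon^{-1}\Sigma_{21}\Sigma_{11}^{-1}\longrightarrow B_0=\Big(\sum_i\bar w_i\xi_iu_i^T\Big)H_{\bar w}^{-1}.
$$
Lemma 2.2 shows that $A=\|B_0\|$. Choose unit vectors $e\in L_*^\perp$ and $z\in L_*$ with $B_0^Te=Az$. Then
$$
A\sum_i\bar w_i\langle z,u_i\rangle^2=e^TB_0H_{\bar w}z=\sum_i\bar w_i\langle e,\xi_i\rangle\langle z,u_i\rangle\le\sum_i\bar w_i|\langle z,u_i\rangle|,
$$
so $A\le K$.

*Part (b).* Choose a unit vector $z\in L_*$ and $n$ inliers with $|\langle z,u_i\rangle|\le\eta_n$. Fix a unit vector $e\in L_*^\perp$ and $0<t<\varepsilon/\eta_n$. Move the chosen inliers to $u_i+t\langle z,u_i\rangle e$. They are then in general position in
$$
L_t=\{u+t\langle z,u\rangle e:u\in L_*\}.
$$
Modulo $L_t$, the outliers are represented by $b_j-t\langle z,a_j\rangle e$. The determinant of any $m$ of these vectors is a polynomial in $t$ that is nonzero at $t=0$. So they are in general position for all but finitely many $t$.

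For such $t$, perturb the remaining inliers one at a time, avoiding finitely many proper subspaces, so that the data become regular for $L_t$. The estimator returns $L_t$, and its error is $t/\sqrt{1+t^2}$. Now let $t\to\varepsilon/\eta_n$. The claim about $A$ follows from Theorem 1.1. ∎

The effect does not need points that lie exactly on $L_t$. Applying part (a) to the perturbed data shows that a further small perturbation changes Tyler's output only slightly.

### 3.2 Proof of Theorem 1.3

The relevant property of the inliers is that those in a thin slab carry little energy in any direction:
$$
\Big\|\sum_{i:\,|\langle z,u_i\rangle|\le\eta}u_iu_i^T\Big\|\le\frac s8\quad\text{for every unit vector }z\in L_*.\tag{3.3}
$$
Since $N_1/d>s$, this forces $\eta<1$. It yields a deterministic bound for all $\varepsilon$.

**Proposition 3.2.** *Assume (3.3), and assume that (3.1) holds for all admissible weights with some $G\ge1$. Put $R=\frac1{sd}\sum_j\|a_j\|^2/\|b_j\|^2$. Then*
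$$
\operatorname{err}(\varepsilon)\le4\sqrt G\,\max\big(\eta^{-1},\sqrt{Rd}\big)\,\varepsilon .
$$

*Proof.* We may assume $\varepsilon\le\eta/4$ and $RGd\varepsilon^2\le1/4$, since otherwise the right side exceeds one. By (2.1), $w_j\|b_j\|^2\le\|\Sigma_{22}\|/s$ for every outlier. Hence
$$
\operatorname{tr}\Sigma_{11}\le(1+\varepsilon)^2W+Rd\,\|\Sigma_{22}\|\le2W .
$$
For a perturbed inlier, we evaluate (2.1) at the unperturbed vector $u_i$ and obtain $(1-\varepsilon)^2w_i\le u_i^T\Sigma_{11}u_i/s$. Fix a unit vector $z\in L_*$, and let $T$ be the index set in (3.3). Then
$$
\sum_{i\in T}w_i\le\frac{16}{9s}\operatorname{tr}\Sigma_{11}\,\Big\|\sum_{i\in T}u_iu_i^T\Big\|\le\frac W2 .
$$
The remaining inliers satisfy $|\langle z,x_i\rangle|\ge3\eta/4$, so $z^T\Sigma_{11}z\ge\eta^2W/4$. By (3.1) and the first bound of Lemma 2.2, the error is at most $2\sqrt G\,\varepsilon/\eta$. ∎

The following two lemmas are proved in the Appendix.

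**Lemma 3.3.** *Let $d\ge2$, and let the inliers be independent and uniform on the unit sphere of $L_*$.*

*(a) If $\alpha>1$ and $s\ge C\log(2\alpha)$, then (3.3) holds for $\eta=1/(512\,\alpha\sqrt d)$ with probability at least $1-e^{-csd}$.*

*(b) If $0<n\le N_1/2$, then with probability at least $1-e^{-n/12}$ a given slab of half-width $4n/(N_1\sqrt d)$ contains more than $n$ inliers. Here $n$ need not be an integer.*

**Lemma 3.4.** *Let $v_1,\dots,v_{N_0}$ be independent uniform unit vectors in $\mathbb R^m$, and let $0<\delta\le1$. With probability at least $1-e^{-10m}$, every $J$ with $|J|\le\delta N_0$ satisfies*
$$
\Big\|\sum_{j\in J}v_jv_j^T\Big\|\le100+8\delta\log(4/\delta)\frac{N_0}m .
$$

*Lower bounds.* Let $\alpha\ge2$. Lemma 3.3(b) with $n=sd$ gives $\eta_{\lfloor sd\rfloor+1}\le4/(\alpha\sqrt d)$. Both lower bounds follow from Theorem 1.4(b).

*Upper bound in (a).* Assume (3.3). For $w\in\mathcal W$ we have $w_i\le u_i^TH_wu_i/s$ and $\operatorname{tr}H_w=1$. Hence each slab of half-width $\eta$ has weight at most $1/8$, and $z^TH_wz\ge7\eta^2/8$ for every unit $z\in L_*$. By the Cauchy–Schwarz inequality, the ratio defining $K$ is at most $(z^TH_wz)^{-1/2}\le2/\eta$. Apply Theorem 1.4(a) and Lemma 3.3(a).

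*Upper bound in (b).* We bound $G$ and $R$ in Proposition 3.2. The vectors $g_j=\Gamma_{22}^{-1/2}b_j$ are standard Gaussian. Put $v_j=g_j/\|g_j\|$. We may assume that $s$ exceeds any given absolute constant.

Suppose first that $N_0/m\le s/50$. Lemma 3.4 with $\delta=1$ gives $\|\sum_jv_jv_j^T\|\le s/2$. Lemma 3.1(a) with $M=\Gamma_{22}^{-1/2}$ then gives $G\le2\kappa(\Gamma)$.

Suppose now that $N_0/m>s/50$. By (F3), the Tyler estimator $\Sigma_0$ of the $v_j$ has $\kappa(\Sigma_0)\le2$ with probability at least $1-e^{-cN_0}$. Take $M=\Sigma_0^{-1/2}\Gamma_{22}^{-1/2}$. Then $\sum_jy_jy_j^T=(N_0/m)I$. For $|J|\le\delta N_0$, Lemma 3.4 gives
$$
\Big\|\sum_{j\in J}y_jy_j^T\Big\|\le2\Big\|\sum_{j\in J}v_jv_j^T\Big\|\le200+16\delta\log(4/\delta)\,s\le\frac s2
$$
if $\delta$ is a small absolute constant. So Lemma 3.1(b) applies. In both cases
$$
G\le C\kappa(\Gamma)\Big(1+\frac1{(\alpha-1)d}\Big).
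$$

To bound $R$, write $a_j=Pg_j+\zeta_j$, where $\zeta_j$ is centered and independent of $g_j$. Then $\|P\|_F^2+\mathbb E\|\zeta_j\|^2=\operatorname{tr}\Gamma_{11}$, and
$$
\mathbb E\frac{\|a_j\|^2}{\|b_j\|^2}\le\frac1{\lambda_{\min}(\Gamma)}\Big(\frac{\|P\|_F^2}m+\frac{\mathbb E\|\zeta_j\|^2}{m-2}\Big)\le\frac{\kappa(\Gamma)\,d}{m-2}.
$$
Since $N_0<sm$ and $m\ge3$, we get $\mathbb ER\le3\kappa(\Gamma)$. Thus $R\le600\kappa(\Gamma)$ with probability at least $0.995$. For large $C$, the other failure probabilities sum to less than $0.005$. Proposition 3.2 and Lemma 3.3(a) complete the proof. ∎

### 3.3 Proof of Theorem 1.2

In this section implied constants depend only on $\alpha_0$, and $d$ is large. For a uniform unit vector $u\in L_*$ and a fixed unit vector $z\in L_*$, let $X=\sqrt d\,|\langle z,u\rangle|$. Its density is proportional to $(1-x^2/d)^{(d-3)/2}$. On any bounded interval it is therefore $1+O(1/d)$ times the density of $|g|$, which is bounded above and below there. Consequently, multiplying $\alpha$ or the density by $1+O(1/d)$ changes the truncation point and both truncated moments in the definition of $h$ by factors $1+O(1/d)$.

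*Upper bound.* By Theorem 1.4(a), it suffices to bound $K$ along subsequences on which $K\ge h(\alpha)\sqrt d$. Let $(w,z)$ attain $K$, and let $\nu_N$ be the distribution of $\sqrt d\,|\langle z,u_i\rangle|$ under the weights $w$. Since $K\le(z^TH_wz)^{-1/2}$ and $h(\alpha)^2\ge2/\pi$, we have $z^TH_wz\le\pi/(2d)$. For $x\le\tau$ it follows that
$$
\mathbb E[u^TH_wu\mid X=x]\le\frac{\tau^2}d\,z^TH_wz+\frac1{d-1}\le\frac{1+O(1/d)}d .
$$

Let $I\subset[0,\tau]$ be an interval. We sum the inequality $w_i\le u_i^TH_wu_i/s$ over the inliers with $\sqrt d\,|\langle z,u_i\rangle|\in I$. The sets $\{u:\sqrt d\,|\langle z,u\rangle|\in I\}$ form a Vapnik–Chervonenkis class, so the law of large numbers for $uu^T$ holds almost surely, uniformly over them. As $N_1/s\to\alpha d$, we obtain
$$
\nu_N(I)\le\alpha'\,\mathbb P(|g|\in I)+o(1)
$$
for some $\alpha'=\alpha(1+O(1/d))$ with $\alpha'\ge\alpha$.

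Let $\nu$ be a weak limit point of $\nu_N$ on $[0,\sqrt d]$. Let $\tau'=\tau(\alpha')$, and let $\nu'$ be the law of $|g|$ conditioned on $|g|\le\tau'$. Then $\nu\le\nu'$ on $[0,\tau')$, and trivially $\nu\ge\nu'$ on $[\tau',\infty)$. The corresponding limit of $K/\sqrt d$ is
$$
\beta=\int x\,d\nu\Big/\int x^2\,d\nu .
$$

Suppose that $\beta>h(\alpha')$, and put $\varphi(x)=\beta x^2-x$. Then $\int\varphi\,d\nu=0<\int\varphi\,d\nu'$. Since $\beta>h(\alpha')\ge1/\tau'$, the function $\varphi-\varphi(\tau')$ is nonpositive on $[0,\tau']$ and nonnegative beyond it. It thus has the same sign as $\nu-\nu'$, which gives $\int\varphi\,d\nu\ge\int\varphi\,d\nu'$, a contradiction. Therefore $\beta\le h(\alpha')=(1+O(1/d))h(\alpha)$.

*Lower bound.* Fix $z$, and choose $\tau''$ with $\mathbb P(X\le\tau'')=(d+2)/(\alpha d)$. Let $T$ index the inliers with $\sqrt d\,|\langle z,u_i\rangle|\le\tau''$. Almost surely $|T|/N\to(d+2)/D$, so $|T|>(d+1)N/D$ for large $N$.

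We have $m\ge(\alpha_0-1)d\ge2$. Choose a unit vector $e\in L_*^\perp$ that is in general position together with the $b_j$. For $i\in T$, move $u_i$ to
$$
x_i=u_i+\varepsilon\sigma_ie,\qquad\sigma_i=\operatorname{sign}\langle z,u_i\rangle .
$$
The law of $(u,\sigma)$ gives no mass to any hyperplane in $L_*\oplus\mathbb R$. Hence these points are almost surely in general position in $V=L_*\oplus\mathbb Re$. After a generic perturbation of the other inliers, the data are regular for $V$.

By Theorem 1.1 and equivariance, the limit of (1.1) is supported on $V$ and is proportional there to
$$
\operatorname{diag}(I,\varepsilon)\,\tilde\Sigma_N\operatorname{diag}(I,\varepsilon),
$$
where $\tilde\Sigma_N$ is Tyler's M-estimator of $\{(u_i,\sigma_i):i\in T\}$. Lemma 2.2 and (F2) give
$$
\liminf_{N\to\infty}A\ge\|\tilde\Sigma_{21}\tilde\Sigma_{11}^{-1}\|,\tag{3.4}
$$
where $\tilde\Sigma$ is the estimator of the law of $(u,\sigma)$ conditioned on $X\le\tau''$. The expectations below refer to this law.

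Put $p=\langle z,u\rangle$. The law is invariant under the orthogonal group of $L_*\cap z^\perp$. So after rescaling, $\tilde\Sigma$ is the direct sum of the identity on that space and a $2\times2$ block $S$ in the coordinates $(p,\sigma)$. The fixed-point equation for this block is
$$
S=(d+1)\,\mathbb E\left[\frac1q\begin{pmatrix}p^2&|p|\\|p|&1\end{pmatrix}\right],\qquad q=q_0+1-p^2,\quad q_0=(|p|,1)\,S^{-1}(|p|,1)^T .
$$
Multiplying by $S^{-1}$ and taking traces gives $\mathbb E[q_0/(q_0+1)]\le\mathbb E[q_0/q]=2/(d+1)$.

Now $q_0$ is a nonnegative quadratic polynomial in $X\in[0,\tau'']$, and the density of $X$ is comparable to the uniform density on this interval. By Markov's inequality for polynomials, $q_0$ is at least half its maximum on a subinterval of relative length $1/16$. It follows that $\max q_0=O(1/d)$. Also $p^2=O(1/d)$, so $q=1+O(1/d)$ uniformly. The right side of (3.4) is therefore
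$$
\frac{S_{21}}{S_{11}}=\frac{\mathbb E[|p|/q]}{\mathbb E[p^2/q]}=\big(1+O(1/d)\big)\sqrt d\,\frac{\mathbb EX}{\mathbb EX^2}=\big(1+O(1/d)\big)h(\alpha)\sqrt d .\qquad∎
$$

### 3.4 Stabilizing the estimator by adding outliers

In the setting of Theorem 1.3(a), let $n$ be an integer with $dN/D<n\le N_1/2$. Append independent Gaussian points to the data until their number $N'$ is the largest integer with $dN'/D<n$. The data remain regular almost surely. By Theorem 1.1, the padded estimator recovers a subspace exactly from $n$ inliers.

The new surplus is at most $\min(\alpha,2N_1/n)$. Theorem 1.3(a) therefore applies and gives, with the probability stated there,
$$
A\le C\sqrt d\,N_1/n .
$$
Conversely, by Theorem 1.4(b) and Lemma 3.3(b), with probability at least $1-e^{-n/12}$ every estimator that recovers exactly from $n$ inliers has amplification factor at least $\sqrt d\,N_1/(4n)$.

So padding attains the optimal trade-off between exact recovery and stability in this range, up to a constant. In particular, knowing $N_1$ up to a constant factor is enough to reduce $A$ to $O(\sqrt d)$.

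## 4. Discussion

For uniformly distributed inliers, the worst-case sensitivity of Tyler's subspace is set by the ratio between the number of inliers present and the number needed for exact recovery. The low threshold $d/D$ is itself the source of the instability.

Some growth of $N/D$ with $\alpha$ is necessary in Theorem 1.3. Take $d=2$, fix $N/D>1$, and let $D\to\infty$ with a constant fraction of inliers. Put $n=\lfloor2N/D\rfloor+1$. As in the birthday problem, some $n$ inliers typically lie in an arc of length $O(N_1^{-n/(n-1)})$. Theorem 1.4(b) then makes $A$ at least of order $\alpha^{n/(n-1)}$. We have not determined the order of $A$ in this regime. We also do not know whether the factor involving $(\alpha-1)d$ in Theorem 1.3(b) is needed; it matters only when the fraction of inliers is below $(d+1)/D$.

## 5. Appendix

We use two standard facts. First, the unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$, and $\|H\|\le2\max_vv^THv$ over this net for every $H\succeq0$. Second, for a uniform unit vector $u\in\mathbb R^k$ and $\|v\|\le1$,
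$$
\mathbb E\exp\big(k\langle v,u\rangle^2/4\big)\le\sqrt2.\tag{5.1}
$$
This follows from the Gaussian case by conditioning on the direction and applying Jensen's inequality.

### 5.1 Proof of Lemma 3.3

(a) Almost surely any $d$ inliers are linearly independent. For a set $J$ of $d$ indices and $\sigma\in\{\pm1\}^J$, let $z_{J,\sigma}\in L_*$ solve $\langle z,u_i\rangle=\sigma_i\eta$ for $i\in J$. Put
$$
T_{J,\sigma}=J\cup\{i\notin J:|\langle z_{J,\sigma},u_i\rangle|\le\eta\|z_{J,\sigma}\|\}.
$$
Every index set $T$ in (3.3) lies in some $T_{J,\sigma}$. This is clear if $|T|\le d$. Otherwise, the polytope $\{z\in L_*:|\langle z,u_i\rangle|\le\eta\text{ for }i\in T\}$ is bounded and contains a unit vector. It therefore has a vertex of norm at least one, and this vertex is a suitable $z_{J,\sigma}$.

Fix $J$, $\sigma$ and a unit vector $v\in L_*$. Condition on the inliers in $J$, and let $z=z_{J,\sigma}/\|z_{J,\sigma}\|$. For $i\notin J$ write $u_i=tz+\sqrt{1-t^2}\,u'$, where $u'$ is uniform on the sphere of $L_*\cap z^\perp$ and independent of $t$. The event $|t|\le\eta$ has probability at most $\eta\sqrt d$. On this event,
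$$
d\langle v,u_i\rangle^2\le2+4(d-1)\langle v,u'\rangle^2,
$$
so (5.1) gives $\mathbb E[\exp(d\langle v,u_i\rangle^2/16)\mid t]\le e^{1/8}\sqrt2\le2$.

Let $Y=\sum_{i\in T_{J,\sigma}}d\langle v,u_i\rangle^2$. Applying (5.1) also to the inliers in $J$, we get
$$
\mathbb Ee^{Y/16}\le2^d(1+\eta\sqrt d)^{N_1}\le2^de^{sd/512}.
$$
Thus $\mathbb P(Y>sd/16)\le2^de^{-sd/512}$. There are at most $(2e\alpha s)^d$ pairs $(J,\sigma)$ and $9^d$ net vectors $v$. Hence (3.3) fails with probability at most
$$
\exp\big(d\log(36e\alpha s)-sd/512\big),
$$
which is at most $e^{-sd/1024}$ when $s\ge C\log(2\alpha)$.

(b) For $0<\lambda\le1$ we have $\mathbb P(|\langle z,u\rangle|\le2\lambda/\sqrt d)\ge3\lambda/4$. For $d\ge3$, this follows from Chebyshev's inequality at $\lambda=1$ and the concavity of the distribution function. For $d=2$, it follows from $\mathbb P(|\langle z,u\rangle|\le t)\ge\min(1,2t/\pi)$.

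Take $\lambda=2n/N_1$. The number of inliers in the slab is binomial with mean at least $3n/2$, and Chernoff's bound gives the claim. ∎

### 5.2 Proof of Lemma 3.4

It suffices to consider sets of size $\lfloor\delta N_0\rfloor$, of which there are at most $(e/\delta)^{\delta N_0}$. For one such set $J$ and one net vector $v$, inequality (5.1) gives
$$
\mathbb P\Big(m\sum_{j\in J}\langle v,v_j\rangle^2>4x\Big)\le2^{\delta N_0/2}e^{-x}.
$$
Take $x=m(10+\log9)+\delta N_0\log(4/\delta)$. By a union bound, with probability at least $1-e^{-10m}$ all the norms in the lemma are at most $8x/m$, which is below the stated bound. ∎
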